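# A Reversibility Criterion for the Elicitability of Self-Scaling Downside Risk Models

Claude

*Autonomous unpublished manuscript*

The m–MAD portfolio model measures risk by the mean shortfalls below $m$ targets, each target being set by the preceding shortfalls. We study all well-posed models in which the targets and the objective equal the mean minus linear combinations of such shortfalls. If no two targets are identical, the targets and the objective are consistent with second degree stochastic dominance exactly when an associated matrix $M$ is stochastic. For every such model without redundant levels we determine the elicitation complexity of the objective, that is, how many numbers must be forecast to recover it by minimizing an expected loss. The setting is that of returns with positive continuous densities on an interval, and of identifiable forecasts or convex losses. The complexity is the rank of $M$ if the chain of levels is reversible, has no negative eigenvalue, and meets two range conditions that are automatic in the nonsingular case. Otherwise it is infinite. The m–MAD model is of the second kind, but its risk is approximated to any relative accuracy by a linear programming model of the first kind with the same number of levels. For $m\ge2$ the targets of that model have essentially only one consistent loss.

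Keywords: Portfolio Optimization, Downside Risk, Stochastic Dominance, Elicitability, Reversible Markov Chains

## 1. INTRODUCTION

Since Markowitz [13], portfolios have been selected by weighing the mean return against a measure of risk. Konno and Yamazaki [11] used the mean absolute deviation (MAD) and obtained a linear programming (LP) model. Ogryczak and Ruszczyński [18] showed that, for bounded trade-offs, this model agrees with second degree stochastic dominance (SSD). Michalowski and Ogryczak [15] retained both properties in their m–MAD model, which penalizes shortfalls below $m$ successively lower targets. Its distinctive feature is *self-scaling*: the targets are computed from the shortfalls themselves.

In use, the value of such a model has to be estimated from data, and competing estimates have to be compared. Regression and comparative backtesting both require a loss function whose expectation is minimized by the correct forecast. A functional that has such a loss is called *elicitable* [9, 19]. The only elicitable law invariant coherent risk measures are expectiles [2, 21]. More becomes possible when auxiliary quantities are forecast as well. Conditional value at risk is elicitable together with a quantile [7], and Frongillo and Kash [8] extended this to all minimal expected losses. The least number of quantities needed is the *elicitation complexity* [8, 12].

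These results do not decide the case of self-scaling models. Each m–MAD level is elicitable once the preceding levels are known, which is conditional elicitability in the sense of [4]. Fissler and Hoga [6] showed that this property does not imply joint elicitability. Jia [10] recently proved that the $n$th central moment, although identified by two equations, has complexity $n$ with respect to identifiable forecasts. Counting the defining equations is therefore not enough.

The purpose of this paper is to find which linear self-scaling models are both SSD consistent and elicitable with finitely many numbers. We let every target depend on every shortfall. After redundant levels are removed, the answer has two parts.

- SSD consistency of the targets and the objective means that the levels form a Markov chain (Theorem 2).
- Finite complexity means that this chain is reversible, has nonnegative spectrum and, if its matrix is singular, satisfies two range conditions. The complexity is then the rank of an explicit matrix (Theorem 7).

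The lower bounds concern returns with positive continuous densities on an interval. They cover identifiable forecasts and convex losses, allow arbitrary auxiliary quantities, and assume no smoothness of the loss.

The criterion excludes m–MAD, and it also shows how to modify it. A small feedback between neighboring levels gives a model of complexity at most $m+1$, with a relative error in risk that is bounded independently of $m$ (Theorem 8). For $m\ge2$ the loss for its targets is essentially unique (Theorem 9). A single quantile or expectile, in contrast, has infinitely many consistent losses, and these may rank the same forecasts differently [3].

Section 2 recalls the m–MAD model and defines elicitation complexity. Section 3 introduces self-scaling models and settles their SSD consistency. The main theorem is proved in Section 4 and applied to m–MAD in Section 5. A discussion follows.

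## 2. THE m–MAD MODEL AND ELICITABILITY

Let $Y$ be the integrable rate of return of a portfolio, with mean $\mu$ and distribution function $F$. The mean shortfall below a target $\eta$ is

$$F^{(2)}(\eta)=E\{(\eta-Y)_+\}=\eta-E\{\min\{Y,\eta\}\}.$$

One return dominates another under SSD if its function $F^{(2)}$ is nowhere larger. A functional is *SSD consistent* if it is nondecreasing in this relation.

The m–MAD model [15] sets $\mu_0=\mu$ and $\mu_j=E\{\min\{Y,\mu_{j-1}\}\}$, and maximizes

$$\mu-\sum_{j=1}^m\lambda_jF^{(2)}(\mu_{j-1})=\sum_{j=0}^m(\lambda_j-\lambda_{j+1})\mu_j, \tag{1}$$

where $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_m>\lambda_{m+1}=0$.

Let $\mathcal P$ be the set of distributions with a positive continuous density on $[0,1]$, with the supremum distance between densities. The choice of interval is a normalization. We describe a perturbation of a distribution by the change $u$ that it causes in $F^{(2)}$. The density then changes by $u''$ and the mean by $-u(1)$. The perturbations form the Banach space

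$$X=\{u\in C^2[0,1]:\ u(0)=u'(0)=u'(1)=0\},\qquad \|u\|=\max|u''|,$$

and $P+u\in\mathcal P$ whenever $P\in\mathcal P$ and $\|u\|$ is small.

Let $\mathcal U\subseteq\mathcal P$ be nonempty, open and convex. A *$k$-dimensional elicitation* of a functional $\rho$ on $\mathcal U$ consists of a set of reports $r$, a loss $L(r,y)$ integrable in $y$, and a map $\psi$, such that for every $P\in\mathcal U$:

**(E1)** $E_P\{L(r,Y)\}$ attains its minimum over $r$, and every minimizer satisfies $\psi(r)=\rho(P)$.

**(E2)** Some minimizer remains optimal throughout $(P+\Lambda)\cap\mathcal U$, where $\Lambda\subseteq X$ is a subspace of codimension at most $k$ that may depend on $P$.

The *elicitation complexity* of $\rho$ on $\mathcal U$ is the least such $k$, or infinity if there is none.

Some restriction like (E2) is needed, since a whole distribution can be encoded in one real number. The condition covers the two standard settings. The first is that of *identifiable* reports [8], where $r\in\mathbb R^k$ is correct exactly when $k$ equations $E\{V(r,Y)\}=0$ hold. The second is that of losses convex in $r\in\mathbb R^k$. For distributions with densities of common support, Finocchiaro, Frongillo and Waggoner [5] show that a minimizer at $P$ remains optimal on a set $\{P':E_{P'}\{V(Y)\}=0\}$ containing $P$, with $V$ taking values in $\mathbb R^k$. Our upper bounds use a convex loss with an identifiable report, so the results hold under either standard definition.

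## 3. SELF-SCALING MODELS AND STOCHASTIC DOMINANCE

Let $A$ be a real $m\times m$ matrix and $\lambda\in\mathbb R^m$. The *self-scaling model* $(A,\lambda)$ has targets $t$, semideviations $\delta$ and objective $\rho$ given by

$$t=\mu\mathbf 1-A\delta,\qquad \delta_j=F^{(2)}(t_j),\qquad \rho=\mu-\lambda^T\delta. \tag{2}$$

In m–MAD, $A$ has ones below the diagonal and zeros elsewhere. For $m=1$ and $A>0$ the target is an expectile.

Throughout, the model is assumed *well posed*: $I+AD$ is nonsingular for every diagonal $D$ with entries in $[0,1]$. Then (2) has exactly one solution. Indeed, $\Psi(t)=t+A(F^{(2)}(t_j))_j$ satisfies $\Psi(t)-\Psi(t')=(I+AD)(t-t')$ for some such $D$. By compactness, $|\Psi(t)-\Psi(t')|\ge c|t-t'|$ with $c>0$ independent of $Y$. Thus $\Psi$ is injective with closed range, and the range is open by invariance of domain. The same bound shows that $t$ is continuous under uniform convergence of $\mu$ and $F^{(2)}$.

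Define

$$Q=(I+A)^{-1}A,\quad q=(I-Q)\mathbf 1,\quad \alpha^T=\lambda^T(I-Q),\quad \alpha_0=1-\alpha^T\mathbf 1,$$

and $z_j=t_j-\delta_j=E\{\min\{Y,t_j\}\}$. Since $I-Q=(I+A)^{-1}$, system (2) is equivalent to

$$\begin{pmatrix}\rho\\ t\end{pmatrix}=M\begin{pmatrix}\mu\\ z\end{pmatrix},\qquad M=\begin{pmatrix}\alpha_0&\alpha^T\\ q&Q\end{pmatrix}. \tag{3}$$

Every row of $M$ sums to one.

On $\mathcal P$ the targets are $C^1$ by the implicit function theorem. Let a dot denote the derivative in the direction $u$, and put $b=(u(t_j))_j$ and $D=\operatorname{diag}(F(t_j))$. When the targets lie in $(0,1)$,

$$\dot\delta=b+D\dot t,\qquad \dot t=(I+AD)^{-1}(\dot\mu\mathbf 1-Ab),\qquad \dot z=(I-D)\dot t-b. \tag{4}$$

PROPOSITION 1: Every nonempty open subset of $\mathcal P$ on which the targets lie in $(0,1)$ contains a ball on which two targets are equal only if they are identical, that is, equal for all returns.

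PROOF: Choose $P$ in the set with the largest number of different targets. Near $P$, the partition of the levels into groups with equal targets is constant. Let $H$ be the space of vectors that are constant on each group.

Every $b\in H$ arises from a direction with $\dot\mu=0$. For this direction $\dot t=-A\dot\delta\in H$ and $\dot\delta=b+D\dot t\in H$. The linear map $b\mapsto\dot\delta$ is injective, hence onto $H$, so $AH\subseteq H$. For any return, $\Psi$ therefore maps $H$ into itself. The existence argument applied within $H$ gives $t\in H$. ■

At a distribution with distinct targets in $(0,1)$ we use smooth nonnegative functions $\chi_0,\dots,\chi_m\in X$ with disjoint supports. For $j\ge1$, $\chi_j$ is supported in $(0,1)$ and equals 1 near $t_j$. The function $\chi_0$ equals 1 near the point 1.

THEOREM 2: If $M\ge0$ entrywise, then $t_1,\dots,t_m$ and $\rho$ are SSD consistent and concave in $Y$. Conversely, if no two targets are identical and $t_1,\dots,t_m,\rho$ are SSD consistent, then $M\ge0$.

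PROOF: Let $M\ge0$. Then $Q$ is substochastic and $I-Q$ is invertible, so $Q$ has spectral radius below one. The map

$$\Gamma(t)=q\mu+Q\,(E\{\min\{Y,t_j\}\})_j$$

satisfies $|\Gamma(t)-\Gamma(t')|\le Q|t-t'|$ componentwise. Its iterates from $\mu\mathbf 1$ thus converge to the targets. Now $E\{\min\{Y,\eta\}\}$ is nondecreasing in $\eta$, SSD consistent in $Y$, and jointly concave. Hence all iterates are SSD consistent and concave, and so are $t$, $z$ and $\rho$.

For the converse, let $Y$ equal 1 with probability $\varepsilon$ and 0 otherwise. Under SSD it lies between the constants $0$ and $\varepsilon$, so $0\le t_j\le\varepsilon$. Hence $\delta=(1-\varepsilon)t$ and

$$t=\varepsilon(I+(1-\varepsilon)A)^{-1}\mathbf 1.$$

Each component is a rational function of $\varepsilon$ with value 1 at $\varepsilon=1$. It is therefore nonzero, and so positive, for all small $\varepsilon>0$.

Approximate this law weakly by members of $\mathcal P$, apply Proposition 1, and then let $\varepsilon\to0$. This gives distributions with distinct targets in $(0,1)$ for which $D\to I$. In the limit, (4) becomes

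$$\dot t=q\dot\mu-Qb,\qquad \dot\rho=\alpha_0\dot\mu-\alpha^Tb.$$

Each direction $-\chi_j$ lowers $F^{(2)}$ and must give $\dot t\ge0$ and $\dot\rho\ge0$. For $j=0,\dots,m$ these limiting derivatives are the columns of $M$. ■

We call a model with $M\ge0$ *consistent*. Its targets and objective commute with shifts and positive scalings of $Y$, so their negatives are coherent risk measures [1]. The matrix $Q$ describes a Markov chain on the levels that stops at level $j$ with probability $q_j$. In m–MAD the chain moves from $j$ to $j-1$, and (3) is the recursion of the Cayley–Moser stopping problem [16], in its minimizing form.

Every consistent model is LP computable. For $T$ equally likely scenario returns $y_s$, linear in the portfolio weights, one maximizes $\mu-\lambda^T\delta$ subject to

$$t=\mu\mathbf 1-A\delta,\qquad \delta_j=\frac1T\sum_{s=1}^Td_{sj},\qquad d_{sj}\ge t_j-y_s,\qquad d_{sj}\ge0. \tag{5}$$

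A feasible point has $t_j-\delta_j\le E\{\min\{Y,t_j\}\}$ and hence $t\le\Gamma(t)$. Iteration shows that $t$ and $t-\delta$ do not exceed their true values. By (3) neither does the objective, and the true value is attained. As in [15], there are $mT$ deviational variables.

For a consistent model,

$$A=\sum_{n\ge1}Q^n,\qquad \lambda^T=\alpha^T\sum_{n\ge0}Q^n,\qquad I+AD=(I-Q)^{-1}(I-Q(I-D)).$$

These formulas also show that any stochastic $M$ whose block $Q$ has spectral radius below one defines a well-posed model.

We call a consistent model *reduced* if no two targets are identical and all $\lambda_j>0$. This involves no loss of generality. Identical targets are merged by restricting $A$ to the space $H$ in the proof of Proposition 1. Levels with $\lambda_j=0$ cannot be reached from the other levels and may be deleted.

On $\mathcal P$, a consistent model has $0\le t_j\le\mu<1$. The levels with $t_j=0$ would form a set that the chain never leaves and in which it never stops, so there are none. Thus $0<F(t_j)<1$, and (4) gives

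$$K(D):=(I+AD)^{-1}A=\sum_{n\ge0}(Q(I-D))^nQ, \tag{6}$$

$$\dot\rho=\kappa\dot\mu-w^Tb,\qquad w^T=\alpha^T\sum_{n\ge0}((I-D)Q)^n, \tag{7}$$

for a scalar $\kappa$ depending on $P$. In a reduced model all $w_j$ are positive.

## 4. SELF-SCALING MODELS AND ELICITABILITY

Consider the following conditions on a consistent model.

**(R1)** There are $\pi_1,\dots,\pi_m>0$ with $\pi_jQ_{jl}=\pi_lQ_{lj}$ for all $j,l$.

**(R2)** All eigenvalues of $Q$ are nonnegative.

**(R3)** $\mathbf 1\in\operatorname{range}Q$ and $\alpha\in\operatorname{range}Q^T$.

Condition (R1) is reversibility. Condition (R3) is automatic if $Q$ is nonsingular.

Under (R1) and (R2), $A$ is self-adjoint and positive semidefinite for the inner product $\langle v,v'\rangle_\pi=\sum_j\pi_jv_jv'_j$. Let $B$ be the inverse of $A$ on $\operatorname{range}A=\operatorname{range}Q$. Under (R3) we may define, for $r\in\operatorname{range}Q$,

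$$S(r,y)=\tfrac12\langle r-y\mathbf 1,\,B(r-y\mathbf 1)\rangle_\pi+\tfrac12\sum_{j=1}^m\pi_j(r_j-y)_+^2. \tag{8}$$

For $m=1$ this is the asymmetric squared loss of Newey and Powell [17]. Matrix versions of that loss were used in [14] for vector outcomes, whereas (8) couples several targets for a single outcome.

PROPOSITION 3: Assume (R1)–(R3). For every square integrable $Y$, the vector $t$ is the unique minimizer of $E\{S(r,Y)\}$. Moreover, $\rho$ is a linear function of an identifiable report of dimension $\operatorname{rank}M$ that is elicited by a strongly convex loss.

PROOF: The expected loss is strongly convex and differentiable on $\operatorname{range}Q$. Its gradient is $B(r-\mu\mathbf 1)$ plus the orthogonal projection of $(F^{(2)}(r_j))_j$ onto this space. Applying $A$, which is injective there, gives $\Psi(r)-\mu\mathbf 1$. Since $t\in\operatorname{range}Q$, the gradient vanishes exactly at $t$. The gradient equations also identify $t$.

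Since $q\in\operatorname{range}Q$, the last $m$ rows of $M$ have rank equal to $\operatorname{rank}Q$. If $\operatorname{rank}M=\operatorname{rank}Q$, then (3) makes $\rho$ a linear function of $t$. Otherwise $\operatorname{rank}M=\operatorname{rank}Q+1$. In that case we also report the mean, adding $(r_0-y)^2$ to the loss. With $\alpha=Q^T\beta$ we have $\rho=\alpha_0\mu+\beta^T(t-q\mu)$. ■

For the converse, take a reduced model and a $k$-dimensional elicitation of $\rho$ on $\mathcal U$. Following Savage [20], we pass to the convex function

$$G(P)=-\min_rE_P\{L(r,Y)\}.$$

It is a finite supremum of continuous affine functions on an open convex set in a Banach space, and is therefore locally Lipschitz. It has two further properties.

**(a)** $\rho$ is constant on every segment on which $G$ is affine.

**(b)** Through every $P$ passes an affine subspace $P+\Lambda$ of codimension at most $k$ on which $G$ is affine, within its domain.

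For (a), a report optimal at the midpoint gives an affine minorant of $G$ that touches it there. This minorant touches $G$ along the whole segment, and (E1) applies. Property (b) follows from (E2).

The first step removes the auxiliary quantities, about which nothing is known.

PROPOSITION 4: If the objective of a reduced model has finite complexity on $\mathcal U$, then there are an open ball $\mathcal B\subseteq\mathcal U$ on which the targets are distinct, and a Lipschitz convex function $G$ on $\mathcal B$, satisfying (a) and:

**(c)** If $P\in\mathcal B$, $u(1)=0$, and $u,u',u''$ vanish at every $t_j(P)$, then $G$ is affine on $(P+\mathbb Ru)\cap\mathcal B$.

PROOF: Consider all pairs $(\mathcal B,G)$ consisting of a ball in $\mathcal U$ with distinct targets and a Lipschitz convex function satisfying (a) and (b) for some $k$. Such pairs exist by Proposition 1. Choose one with the least $k$.

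Suppose first that $u(1)=0$ and that $u$ vanishes in a neighborhood of the targets of $P_0\in\mathcal B$. Adding a multiple of $u$ to $P_0$, or to any nearby $P$, leaves the solution of (2) unchanged.

Assume that $G$ is not affine on this line. After moving $P_0$ along the line and rescaling $u$, we may assume that $G$ is not affine on $P_0+[-1,1]u\subset\mathcal B$. Let $\sigma$ be the slope of its chord. Then $G(P_0+\tau u)-\sigma\tau$ is strictly smaller at $\tau=0$ than at $\tau=\pm1$. On a small ball $\mathcal B'$ around $P_0$, the function

$$\tilde G(P)=\min_{|\tau|\le1}\,[G(P+\tau u)-\sigma\tau] \tag{9}$$

is therefore convex and Lipschitz, and neither endpoint is ever a minimizer.

The function $\tilde G$ satisfies (a). Indeed, let it be affine on $[P_1,P_2]$, with minimizers $\tau_1,\tau_2$ at the ends. Using $(\tau_1+\tau_2)/2$ in (9) at the midpoint shows that $G$ is affine on $[P_1+\tau_1u,P_2+\tau_2u]$. So $\rho$ is constant on this segment, and hence on $[P_1,P_2]$.

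Next let $P\in\mathcal B'$ have minimizer $\tau^*$. Put $P^*=P+\tau^*u$, and let $\Lambda$ be the subspace in (b) at $P^*$. We have $u\notin\Lambda$, since otherwise the endpoints would be minimizers. By the Hahn–Banach theorem, $G$ has a supporting affine function $\ell$ at $P^*$ with slope $\sigma$ along $u$. It agrees with $G$ on $(P^*+\Lambda)\cap\mathcal B$. Thus, for $P'\in\mathcal B'$ and $|\tau|\le1$,

$$G(P'+\tau u)-\sigma\tau\ge\ell(P'),$$

with equality if $P'+\tau u\in P^*+\Lambda$.

Let $P+v+au\in\mathcal B'$ with $v\in\Lambda$. At $P+\gamma(v+au)$, $0\le\gamma\le1$, the value $\tau=\tau^*-\gamma a$ gives equality as long as $|\tau|\le1$. It is then a minimizer, so it never reaches $\pm1$. Consequently $\tilde G=\ell$ on $(P+\Lambda+\mathbb Ru)\cap\mathcal B'$. The pair $(\mathcal B',\tilde G)$ satisfies (b) with $k-1$, a contradiction.

Finally, let $u$ be as in (c). Cutting $u$ off smoothly within distance $1/n$ of the targets changes $u''$ by $o(1)$ uniformly, because $u,u',u''$ vanish at the targets. Property (c) now follows from the continuity of $G$. ■

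The second step shows that directions along which a convex function is affine can be differentiated, even if the function is not smooth. Suppose that $G$ is affine on $\theta+[-\varepsilon,\varepsilon]e$. A subgradient $\xi$ at $\theta$ is then also a subgradient at $\theta\pm\varepsilon e$. For a subgradient $\xi'$ at any $\theta'$, monotonicity gives

$$|(\xi'-\xi)\cdot e|\le\varepsilon^{-1}(\xi'-\xi)\cdot(\theta'-\theta). \tag{10}$$

This inequality holds in Banach spaces as well.

PROPOSITION 5: Let $G$ be convex near $0\in\mathbb R^N$, let $\varphi$ be a real $C^1$ function with $\nabla\varphi(0)\ne0$, and let $e:\mathbb R\to\mathbb R^N$ be $C^1$. Suppose that, for a fixed $\varepsilon>0$ and all $\theta$ near 0, $G$ is affine on $\theta+[-\varepsilon,\varepsilon]e(\varphi(\theta))$. Then, near 0, its slope on this segment is $g(\varphi(\theta))$ for a Lipschitz function $g$, and

$$\nabla G(\theta)\cdot e'(\varphi(\theta))=g'(\varphi(\theta))\quad\text{almost everywhere.}$$

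PROOF: The slope is $h(\theta)=\xi\cdot e(\varphi(\theta))$ for any subgradient $\xi$ at $\theta$. Hence

$$h(\theta')-h(\theta)=\xi'\cdot[e(\varphi(\theta'))-e(\varphi(\theta))]+(\xi'-\xi)\cdot e(\varphi(\theta)).$$

Subgradients are locally bounded, so (10) shows that $h$ is Lipschitz. Where $G$ is differentiable, $\xi'\to\xi$ as $\theta'\to\theta$, and the last term is $o(|\theta'-\theta|)$. Thus $\nabla h=(\nabla G\cdot e'(\varphi))\nabla\varphi$ almost everywhere. In local $C^1$ coordinates beginning with $\varphi$, all other partial derivatives of $h$ vanish almost everywhere. Both assertions follow. ■

Fix $P_0$ with distinct targets. We use the $(4m+1)$-parameter family

$$P_\theta=P_0-\nu\chi_0+\sum_{j=1}^mc_j\chi_j,\qquad\theta=(\nu,c_1,\dots,c_m), \tag{11}$$

where each $c_j(\eta)$ is a polynomial of degree at most three with constant term $b_j$. The mean is $\mu(P_0)+\nu$. Near $t_j(P_0)$ we have $F^{(2)}=f_j+b_j$, where $f_j$ depends only on the nonconstant coefficients.

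Near $\theta=0$, those coefficients together with $(\mu,\delta)$ form $C^1$ coordinates. The inverse map is given by $t=\mu\mathbf 1-A\delta$ and $b_j=\delta_j-f_j(t_j)$. In particular, $\nabla t_j\ne0$.

The third step yields a symmetry. For smooth losses and a fixed report, the use of such symmetries is part of Osband's principle [7, 19].

PROPOSITION 6: Let $G$ be Lipschitz and convex, and satisfy (c), on a ball around $P_0$. There are bounded Borel functions $\Omega_j$ of one variable such that, near $\theta=0$,

$$\frac{\partial G}{\partial b_j}=\Omega_j(t_j)\quad\text{almost everywhere}, \tag{12}$$

and, in the sense of distributions,

$$A_{jl}\,\Omega_j'(t_j)=A_{lj}\,\Omega_l'(t_l)=\text{constant}\qquad(j\ne l). \tag{13}$$

PROOF: Fix $j$. Let $e_n(\tau)$ be the parameter vector with $c_j(\eta)=(\eta-\tau)^n$ and all other components zero. For $n\ge1$, moving from $\theta$ along $e_n(t_j(\theta))$ leaves all targets unchanged. We claim that, for $n=3,2,1$ and $\theta$ near 0, $G$ is affine on these segments, taken of a fixed small length.

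For $n=3$ this is (c). Suppose that it holds for some $n\ge2$. Since $e_n'=-ne_{n-1}$, Proposition 5 with $\varphi=t_j$ shows that the derivative of $G$ along $e_{n-1}(t_j)$ is almost everywhere a function of $t_j$. The map $\theta\mapsto\theta+s\,e_{n-1}(t_j(\theta))$ preserves $t_j$, and its inverse is obtained by changing the sign of $s$. It is thus a local $C^1$ diffeomorphism and preserves null sets. By Fubini's theorem, $G$ has constant slope on almost every such segment, and by continuity on all of them. This proves the claim. Proposition 5 with $n=1$ then gives (12).

Now work in a small box in the coordinates described after (11). Fix nonconstant coefficients for which (12) holds for almost every $(\mu,\delta)$, and put

$$\Phi(\mu,\delta)=G+\sum_j\int_{t_j(P_0)}^{t_j}\Omega_j(\eta)f_j'(\eta)\,d\eta.$$

From $\delta_j=b_j+f_j(t_j)$ we obtain $\partial\Phi/\partial\delta_j=\Omega_j(t_j)$. Since $t=\mu\mathbf 1-A\delta$, equality of mixed distributional derivatives gives the first equality in (13).

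The linear functions $t_j$ and $t_l$ of $(\mu,\delta)$ are different and have the same coefficient 1 at $\mu$, so they are linearly independent. A distribution that depends only on $t_j$, and also only on $t_l$, is constant. ■

These propositions lead to the main result.

THEOREM 7: Consider a reduced consistent self-scaling model, and let $\mathcal U\subseteq\mathcal P$ be nonempty, open and convex. The elicitation complexity of $\rho$ on $\mathcal U$ equals $\operatorname{rank}M$ if (R1)–(R3) hold, and is infinite otherwise.

PROOF: By Proposition 3 it suffices to show that a $k$-dimensional elicitation implies $k\ge\operatorname{rank}M$ and (R1)–(R3).

*The rank bound.* Take a ball in $\mathcal U$ with distinct targets, a point $P$ in it, and the subspace $\Lambda$ from (E2). On the part of $P+\Lambda$ in this ball, $\rho$ is constant. At each of its points $P'$, the derivative of $\rho$ therefore annihilates $\Lambda$. By (7), this derivative integrates the change of density against

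$$y\mapsto\kappa(P')\,y-\sum_jw_j(P')\,(t_j(P')-y)_+.$$

Modulo constants, these functions span a space of dimension at most $k$. Together they can therefore have only finitely many kink points. Each has a kink at every $t_j(P')$, because $w_j>0$. By continuity, $t$ is constant on this part of $P+\Lambda$.

So the derivative of $(\rho,t)$ at $P$ has rank at most $k$. The derivative of $(\mu,\delta)$ is onto, and so is that of $(\mu,z)$, since $z=\mu\mathbf 1-(I+A)\delta$. By (3), $\operatorname{rank}M\le k$.

*Condition (R1).* Take $G$ from Proposition 4 and apply Proposition 6 at a point of its ball. No $\Omega_j$ is almost everywhere constant. Otherwise $G$ would be affine in $b_j$, while $\partial\rho/\partial b_j=-w_j\ne0$, contrary to (a).

Let $A_{jl}\ne0$ with $j\ne l$. By (13), $\Omega_j'$ is a nonzero constant, which we denote by $-\pi_j$. Then (13) also gives $A_{lj}\ne0$, a constant $\Omega_l'=-\pi_l$, and

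$$\pi_jA_{jl}=\pi_lA_{lj}. \tag{14}$$

Since $A_{jl}>0$ means that the chain can reach $l$ from $j$, reachability is symmetric. Thus $Q$ is block diagonal, with blocks that are irreducible or of size one.

On a block with at least two levels the functions $\Omega_j$ are affine, so (12) holds everywhere. By (4) and (6), the Hessian of $G$ in the variables $b_j$ of this block is $(\pi_jK_{jl}(D))$. It is positive semidefinite, and $K_{jj}(D)>0$ by (6). Hence $\pi_j>0$. Put $\pi_j=1$ on blocks of size one. By (14), $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, and so is $Q=(I+A)^{-1}A$.

*Condition (R2).* For every diagonal $D$ with entries in $[0,1]$, the matrix $K(D)=(I+AD)^{-1}A=A(I+DA)^{-1}$ is self-adjoint and has the rank of $A$. Its number of negative eigenvalues is therefore independent of $D$. At $D=\operatorname{diag}(F(t_j))$ this number is zero, by convexity on the larger blocks and by (6) on blocks of size one. It remains to note that $K(I)=Q$.

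*Condition (R3).* Let $v\in\ker Q=\ker A$. Replacing $b$ by $b+sv$ leaves $\mu$ and $t$ unchanged, and replaces $\delta$ by $\delta+sv$. By (12), Fubini's theorem and continuity, $G$ is affine in this direction. Property (a) gives $\lambda^Tv=0$, so $\alpha^Tv=\lambda^T(I-Q)v=0$. Thus $\alpha\in\operatorname{range}Q^T$.

Since all $\lambda_j>0$, no coordinate vector lies in $\ker Q$. The blocks of size one are therefore nonzero, and $v$ vanishes on them. The slope of $G$ along $v$ is then

$$\sum_jv_j\Omega_j(t_j)=\text{constant}-\langle v,t\rangle_\pi=\text{constant}-\mu\langle v,\mathbf 1\rangle_\pi.$$

Proposition 5, with $\varphi=\mu$ and constant $e$, shows that this slope is constant. Hence $\mathbf 1$ is orthogonal to $\ker Q$. By self-adjointness, $\mathbf 1\in\operatorname{range}Q$. ■

To illustrate, a reduced model with two levels has unequal row sums in $Q$, so (R3) excludes a singular $Q$. Its complexity is finite exactly when $Q_{12}$ and $Q_{21}$ are both positive or both zero, and $Q_{11}Q_{22}>Q_{12}Q_{21}$. Each level must influence the other, or neither may, and the mutual influence must be weaker than the influence of the levels on themselves.

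COROLLARY: A reduced consistent model has infinite complexity on $\mathcal U$ if one of its targets is the mean, or if $Q_{jl}>0=Q_{lj}$ for some $j,l$. In particular this applies to the m–MAD objective (1).

Indeed, a target equal to the mean gives a zero row of $A$, and hence of $Q$, which violates (R3). The second case violates (R1).

## 5. THE REVERSIBLE m–MAD MODEL

The m–MAD model has $t_j=z_{j-1}$, where $z_0=\mu$. Theorem 7 suggests adding feedback from level $j+1$ to obtain (R1), and enough feedback from level $j$ itself to obtain (R2). For $0<\varepsilon<1/2$ put

$$t_j=(1-\varepsilon)^2z_{j-1}+2\varepsilon(1-\varepsilon)z_j+\varepsilon^2z_{j+1}\qquad(j=1,\dots,m), \tag{15}$$

with $z_0=\mu$ and $z_{m+1}=z_m$. Keeping the coefficients of (1), let

$$\rho_\varepsilon=\sum_{j=0}^m(\lambda_j-\lambda_{j+1})z_j.$$

THEOREM 8: Model (15) is consistent, and its targets are distinct throughout $\mathcal P$. Its matrix $Q$ is irreducible and reversible with positive eigenvalues, so $\rho_\varepsilon$ has complexity at most $m+1$. If $\rho$ is the m–MAD objective (1), then for every integrable return

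$$(1-2\varepsilon)(\mu-\rho_\varepsilon)\le\mu-\rho\le\mu-\rho_\varepsilon. \tag{16}$$

PROOF: Here $M$ is stochastic, $Q$ is irreducible, and $q_1>0$. The model is therefore well posed and consistent. Condition (R1) holds with $\pi_j=(\varepsilon/(1-\varepsilon))^{2j}$. The symmetrization of $Q$ is $\varepsilon(1-\varepsilon)$ times the tridiagonal matrix with diagonals $(1,2,1)$, plus $\varepsilon^2$ in the last diagonal entry. It is positive definite, so Proposition 3 applies.

The iteration in the proof of Theorem 2 preserves the order $\mu\ge t_1\ge\dots\ge t_m$. Hence the gaps $g_j=z_{j-1}-z_j$ are nonnegative, and $g_{m+1}=0$. The function $\eta\mapsto E\{\min\{Y,\eta\}\}$ is nondecreasing and 1-Lipschitz. For $j<m$ this gives

$$g_{j+1}\le t_j-t_{j+1}=(1-\varepsilon)^2g_j+2\varepsilon(1-\varepsilon)g_{j+1}+\varepsilon^2g_{j+2}. \tag{17}$$

On $\mathcal P$ we have $g_1>0$. Also, $g_j>0$ implies $t_j>t_{j+1}$, and then $g_{j+1}>0$. So the targets are distinct.

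For any integrable return, (17) can be rewritten as

$$(1-\varepsilon)^2(g_{j+1}-g_j)\le\varepsilon^2(g_{j+2}-g_{j+1}).$$

Backward induction from $g_{m+1}\le g_m$ shows that the gaps are nonincreasing. Therefore

$$0\le z_{j-1}-t_j=(2\varepsilon-\varepsilon^2)g_j+\varepsilon^2g_{j+1}\le2\varepsilon g_j.$$

Comparing $\mu_j=E\{\min\{Y,\mu_{j-1}\}\}$ with $z_j=E\{\min\{Y,t_j\}\}$, we obtain by induction

$$0\le\mu_j-z_j\le2\varepsilon(g_1+\dots+g_j)=2\varepsilon(\mu-z_j).$$

Averaging with the weights $\lambda_j-\lambda_{j+1}$ gives (16). ■

The symmetry (13), which restricts the models, also determines the loss.

THEOREM 9: Consider a consistent model with $m\ge2$ in which $Q$ is irreducible and reversible with positive eigenvalues, and whose targets are distinct throughout $\mathcal P$. Let $L(r,y)$, $r\in t(\mathcal P)$, be integrable in $y$. Suppose that $t(P)$ minimizes $E_P\{L(r,Y)\}$ for every $P\in\mathcal P$. Then there are $c\ge0$ and an integrable function $h$ such that, for every $r\in t(\mathcal P)$,

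$$L(r,y)=c\,S(r,y)+h(y)\quad\text{for almost every }y\in[0,1].$$

PROOF: The convex function $G(P)=-\min_rE_P\{L(r,Y)\}$ is locally Lipschitz. It is affine on the level set of $t$ through $P$, which is $(P+\Lambda_P)\cap\mathcal P$ with

$$\Lambda_P=\{u:\ u(1)\mathbf 1+A\,(u(t_j(P)))_j=0\}.$$

So (c) holds, and Proposition 6 applies at any $P_0\in\mathcal P$. All entries of $A$ are positive. Hence (13) gives $\Omega_j'=-c\pi_j$ with a common constant $c$, and (12) holds everywhere near $P_0$.

Define linear functionals on $X$ by

$$\ell_P(u)=\int_0^1L(t(P),y)u''(y)\,dy,\qquad s_P(u)=\int_0^1S(t(P),y)u''(y)\,dy.$$

Restrict $P$ to the slice $P_0+\sum_jb_j\chi_j$ with $b$ small. Since $-\ell_P$ is a subgradient of $G$, (12) gives $\ell_P(\chi_j)=c\pi_jt_j+\text{constant}$. Integrating by parts twice in (8) gives $s_P(\chi_j)=\pi_jt_j+\text{constant}$. Thus $\Delta_P=\ell_P-cs_P$ takes constant values on $\chi_1,\dots,\chi_m$.

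Let $P,P'$ lie in the slice, and let $u\in\Lambda_P$ have norm at most one. The formulas just obtained and inequality (10), applied to each of the two losses, give

$$|(\Delta_{P'}-\Delta_P)(u)|=O(\|P'-P\|^2)$$

uniformly. Every $u\in X$ is the sum of an element of $\Lambda_P$ and $\sum_ja_j\chi_j$, where $a=(u(t_j))_j+u(1)A^{-1}\mathbf 1$ has norm $O(\|u\|)$. Hence $\|\Delta_{P'}-\Delta_P\|=O(\|P'-P\|^2)$, and $\Delta_P$ is constant on the slice.

Since $K(D)$ is nonsingular, $t$ maps the slice onto a neighborhood of $t(P_0)$. For $r$ in this neighborhood we therefore have

$$L(r,y)=cS(r,y)+h(y)+\gamma(r)$$

for almost every $y$, with some functions $h$ and $\gamma$. Optimality of $r$ at its preimage in the slice gives $\gamma(r')-\gamma(r)\ge-C|r'-r|^2$. Exchanging $r$ and $r'$ shows that $\gamma$ is locally constant, and it may be absorbed into $h$.

The pair $(c,h)$ is unique on each such neighborhood, because $S(r,\cdot)\ne S(r',\cdot)$ for $r\ne r'$. As $t(\mathcal P)$ is connected, one pair serves throughout. Finally, $c\ge0$ because $t(P)$ is the strict minimizer of $E_P\{S(r,Y)\}$. ■

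By Theorem 8, this applies to model (15) for every $m\ge2$.

## 6. DISCUSSION

For linear self-scaling models, both risk aversion and elicitability can be read from one matrix. After redundant levels are removed, the targets and the objective respect SSD exactly when $M$ is stochastic. The objective can be recovered by minimizing an expected loss in finitely many variables exactly when (R1)–(R3) hold in addition. At most $m+1$ variables are then needed, and when the conditions fail no larger number helps.

An investor who wants the preferences of m–MAD need give up little to obtain an elicitable model. Replacing the recursion by (15) retains SSD consistency and the LP formulation (5), and changes the risk by a factor of at most $1/(1-2\varepsilon)$. The targets can then be fitted by minimizing the convex loss (8). For $m\ge2$, all strictly consistent losses for these targets give the same ranking by expected loss, for forecasts in $t(\mathcal P)$ and returns in $\mathcal P$.

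There is a price for a small $\varepsilon$. The weights $\pi_j$ decrease geometrically, with a ratio of about $\varepsilon^2$, so the deeper levels have little influence on the loss. Theorem 9 shows that no other loss for the same report avoids this. The choice of $\varepsilon$ for a finite sample is a statistical question that we have not addressed.

The lower bounds apply to any class of distributions that contains an open subset of $\mathcal P$. They do not apply to returns confined to a fixed finite set, where the whole probability vector can be reported. The classification also leaves out nonlinear scaling rules and targets defined through quantiles. Extending it to all LP computable risk measures remains open.
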